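# Minimax Rates for Contextual Non-Convex Bandit Optimization with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial contextual bandits with non-convex, $\alpha$-Hölder losses on $[0,1]^d$, where the learner plays $k$ actions per round and pays for all of them. If $\alpha\ge 1+d/2$, we show that $d+3$ plays achieve the full-information minimax regret, up to logarithmic factors, for every policy class. Below this smoothness, no fixed number of plays does. More generally, for $k\ge d+3$, the worst-case regret over policy classes of complexity exponent $p$ is $\sqrt T+T^{1-1/p}+T(kT)^{-\alpha/(d+p)}$ up to logarithms. With two plays, the last term becomes $T^{1-\alpha/(d+p+2\alpha-2)}$. Thus two-point feedback guarantees the $\sqrt T$ rate exactly when $d+p\le2$, whatever the Hölder exponent.

## 1 Introduction

A platform that sets prices, bids or control parameters from side information faces two difficulties. Its losses are non-convex and are seen only where it acts, and the policies worth competing with form a nonparametric class. If the whole loss function were revealed, the policy class would determine the regret rate. Under bandit feedback the action space must also be searched.

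Eldowa and Gaillard (2026) showed that playing two actions against the same loss reduces the cost of this search. For Lipschitz losses, $d$-dimensional actions and policies with metric-entropy exponent $p$, they obtain regret of order $\sqrt T\vee T^{1-1/(d+p)}$. Their guiding question is when the $\sqrt T$ rate can be recovered. Their bound matches full information only if $d+p\le2$, and they give no lower bound.

**Setting.** Let $\mathcal A=[0,1]^d$, let $\mathcal X$ be any set, and let $\Pi$ be a class of maps from $\mathcal X$ to $\mathcal A$. For $\alpha\ge1$, let $\mathcal L_\alpha$ be the unit Hölder ball. Its members have partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ bounded by $1$, and those of the top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $1$. Lipschitz losses correspond to $\alpha=1$.

At round $t$ the environment, which may adapt to the past, picks $x_t\in\mathcal X$ and $\ell_t\in\mathcal L_\alpha$. The learner sees $x_t$, chooses $A_{t,1},\dots,A_{t,k}$ simultaneously, and observes the differences between their losses. Its regret is
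$$
\mathrm{Reg}_{T,k}=\mathbb E\Big[\sum_{t=1}^T\frac1k\sum_{i=1}^k\ell_t(A_{t,i})-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t))\Big].
$$
Write $V_{T,k}(\Pi)$ for the minimax regret, and $V^{\rm full}_T(\Pi)$ for the minimax regret when one action is played and $\ell_t$ is revealed. Playing one of the $k$ actions at random shows that $V_T^{\rm full}\le V_{T,k}$.

We ask how large the gap between these two quantities is, and when it disappears.

**Contributions.** The following statements hold up to logarithmic factors.

- *A generic algorithm (Section 2).* We give an explicit algorithm whose loss estimator works on two scales, one for the policies and one for the loss. Its plays essentially follow its current distribution over actions, so exploration is almost free.

- *Full-information regret for every policy class (Section 3).* If $\alpha\ge1+d/2$, then $d+3$ plays give regret of order $V_T^{\rm full}(\Pi)+1$ for every $\Pi$. For scalar actions, three plays suffice. This includes linear policies in a Hilbert space, whose metric entropy is infinite.

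- *Matching lower bounds (Section 4).* The threshold $1+d/2$ is sharp, and at least $d/2+2$ plays are necessary. We determine the worst-case rate over classes of exponent $p$ for $k=2$ and for all $k\ge k_0$; see Table 1. Here $k_0=2\lceil\alpha\wedge(1+d/2)\rceil\le d+3$, reduced to $3$ when $d=1<\alpha$. In particular, the rate of Eldowa and Gaillard is the best possible in terms of $d$ and $p$.

- *An implementation (Section 5).* For Lipschitz policies in fixed dimensions, the algorithm runs in polynomial time.

| Feedback | Regret | Reference |
|---|---|---|
| One point | at least $T^{1-\alpha/(d+p+2\alpha)}$ | Theorem 10 |
| Two points, $\alpha=1$ | at most $\sqrt T+T^{1-1/(d+p)}$ | Eldowa and Gaillard (2026) |
| Two points | $\sqrt T+T^{1-1/p}+T^{1-\alpha/(d+p+2\alpha-2)}$ | **Corollary 11** |
| $k\ge k_0$ points | $\sqrt T+T^{1-1/p}+T(kT)^{-\alpha/(d+p)}$ | **Corollary 11** |
| Full information | $\sqrt T+T^{1-1/p}$ | Rakhlin et al. (2015) |

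*Table 1: Worst-case regret over classes of exponent $p$, up to logarithms. The last three rows are tight.*

For $d\ge2$ and $3\le k<k_0$, our upper and lower bounds need not match, and we leave that range open. For $k>2$ we use finite differences, which rely on the observations being noiseless.

**Relation to previous work.**

- *Nonparametric online learning.* Full-information rates are due to Hazan and Megiddo (2007) and Rakhlin et al. (2015). Slivkins (2014) and Cesa-Bianchi et al. (2017) treat partial feedback with Lipschitz losses. Liu et al. (2021) use local polynomials for smooth stochastic bandits without contexts. When $p=0$, the term $(kT)^{-\alpha/(d+p)}$ is the classical error of optimizing a fixed function from $kT$ exact values (Novak, 1988).

- *Hierarchical methods.* We take from Eldowa and Gaillard (2026) the policy tree and the decomposition of a loss into differences of conditional means. Their work builds on Eldowa et al. (2026) and on the nested entropy of Martin et al. (2022). The second, polynomial decomposition and its estimator are new here. The proof of Lemma 2 uses the maximal-determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

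- *Multi-point feedback.* For smooth convex losses, Agarwal et al. (2010) recover full-information regret from $d+1$ values. Theorem 8 is a non-convex, contextual counterpart. Duchi et al. (2015) and Shamir (2017) give two-point rates for convex losses, and Dai et al. (2026) compare two choices with full feedback in pricing.

- *Lower bounds.* Hiding a good expert in one of many groups is an idea from bandits with expert advice (Chen et al., 2024; Chase et al., 2025). Gaussian noise shared by all actions appears in Gerchinovitz and Lattimore (2016) and Cohen et al. (2017). We use random polynomials to hide the signal from $k$ simultaneous plays.

**Notation.** The norm $\|\cdot\|$ is the sup norm, and $T\ge3$. Constants $c,C$ depend only on $d$ and $\alpha$, and on $p$ and $c_0$ where these appear. For a distribution $Q$, $Qg$ is the mean of $g$. For $s\in[1,\alpha]$, let $\ell^{o,s}$ be the Taylor polynomial of $\ell$ at $o$ of degree $\lceil s\rceil-1$. By Taylor's theorem, for $\ell\in\mathcal L_\alpha$ and $h>0$,
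$$
\ell-\ell^{o,s}\ \text{ is }\ Ch^{s-1}\text{-Lipschitz on }\{a\in\mathcal A:\|a-o\|\le h\}.\tag{1}
$$

## 2 A Generic Upper Bound

We first describe the trees on which the algorithm operates, and then give the estimator and its guarantee.

### 2.1 Trees of predictors

Fix $L\ge1$ with $2^L\le T$, and put $\tau=2^{-L}$. Let $G_l=\mathcal A\cap2^{-l-1}\mathbb Z^d$. Consider a finite rooted tree with $N_l$ nodes at level $l$ and all leaves at level $L$. At round $t$, each node $f$ of level $l$ proposes an action $f_t\in G_l$, computed from $x_1,\dots,x_t$.

**Assumption 1.** *For every sequence of contexts:*

1. *each $\pi\in\Pi$ has a leaf $f$ with $\|f_t-\pi(x_t)\|\le2\tau$ for all $t\le T$;*
2. *at every round, the action of a node of level $l\ge1$ is within $6\cdot2^{-l}$ of its parent's action.*

For a distribution $\mu$ on the leaves, $\mu[f]$ denotes the mass of the leaves below $f$. Functions on a level are viewed as functions on the leaves through their ancestors.

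### 2.2 Algorithm and regret bound

Fix a round and a distribution $\mu_t$ of full support. Draw a leaf from $\mu_t$, and let $B_l$ be the action of its ancestor at level $l$. Let $Q$ be the law of $B_L$, and $Q_{l,b}$ its law given $B_l=b$.

A *link* of level $l$ is a possible value $z=(b,b')$ of $(B_l,B_{l-1})$. It acts on functions by
$$
z(g)=Q_{l,b}\,g-Q_{l-1,b'}\,g .
$$
If $z_1,\dots,z_L$ are the links along the path to a leaf $f$, then
$$
\sum_{l=1}^L z_l(\ell_t)=\ell_t(f_t)-Q\ell_t.\tag{2}
$$
By Assumption 1, there are at most $C2^{ld}$ links of level $l$, and both distributions in $z$ are supported within $18\cdot2^{-l}$ of $b$. Let $P_l$ be the law of $(B_l,B_{l-1})$. Let $\tilde P_l$ be its mixture with the uniform law on these links, with weights $1-1/T$ and $1/T$.

Estimating each link separately costs a factor $2^{ld}$ in variance. Smoothness lets nearby links stand in for each other. Partition $\mathcal A$ into $2^{jd}$ dyadic cubes, called *$j$-cubes*, nested as $j$ grows. A link $(b,b')$ belongs to the cube containing $b$. Let $J$ be the dimension of the space of polynomials of degree less than $\alpha$.

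**Lemma 2.** *Fix a level $l\ge1$ and $0\le j\le l$. There are sets of links $R_j(z)\ni z$, each contained in the $j$-cube of $z$, and a kernel $\Lambda_j(z,y)$ such that:*

1. $|\Lambda_j(z,y)|\le\bar\Lambda_j(z,y):=2J\,\mathbb 1\{y\in R_j(z)\}/\tilde P_l(R_j(z))$;
2. *the functional $I_jz:=\sum_y\tilde P_l(y)\Lambda_j(z,y)\,y$ agrees with $z$ on polynomials of degree less than $\alpha$, and $I_lz=z$;*
3. $\sum_z\tilde P_l(z)/\tilde P_l(R_j(z))\le C2^{jd}\ln T$.

We estimate $z$ through the increments $I_jz-I_{j-1}z$. For $j\ge1$ these vanish on polynomials, so a Taylor polynomial can be subtracted from the loss before it is measured. This makes the observations small precisely at the scales where there are many cubes.

The order of this subtraction is a parameter $s\in[1,\alpha]$, limited by the number of plays. Set $k_s=2\lceil s\rceil$, except that $k_s=3$ when $d=1$ and $1<s\le2$.

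**Lemma 3.** *Let $a,a',o\in\mathcal A$ with $\|a-o\|,\|a'-o\|\le h$. From the loss differences of $k_s$ possibly random plays, one can compute a number $Y$ such that, for all $\ell\in\mathcal L_\alpha$,*
$$
|Y|\le C\big(\|a-a'\|h^{s-1}+\tau^2\big),\qquad
\big|\mathbb EY-(\ell-\ell^{o,s})(a)+(\ell-\ell^{o,s})(a')\big|\le C\tau^2 .
$$
*Each play is within $\tau$ of one of $a,a',o$, and which of the three does not depend on their values.*

A *probe* of type $(l,j)$ draws $y=(b,b')\sim\tilde P_l$, then $A\sim Q_{l,b}$ and $A'\sim Q_{l-1,b'}$. It returns $y$ and a number $Y$, defined as follows.

- If $j=0$, it plays $A$ and $A'$ and sets $Y=\ell_t(A)-\ell_t(A')$.
- If $j\ge1$, it draws a fresh link $(e,e')$ from $\tilde P_l$ conditioned on the $(j-1)$-cube of $y$, and then $O\sim Q_{l,e}$. It obtains $Y$ by applying Lemma 3 to $(A,A',O)$.

Let $j_l$ be the least $j\in\{0,\dots,l\}$ with $l+j(\alpha-1)\ge L$, and $j_l=l$ if there is none. The types we use are
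$$
\mathcal I=\{(l,j):1\le l\le L,\ 0\le j\le j_l\}.
$$
They all satisfy
$$
2^{-l}2^{-j(\alpha-1)}\ge2^{1-\alpha}\tau.\tag{3}
$$
Hence Lemma 3 gives $|Y|\le\sigma_{l,j}:=C_12^{-l}2^{-j(s-1)}$ for a suitable constant $C_1$. Set $\Lambda_{-1}=\bar\Lambda_{-1}=0$.

> **Algorithm 1: Tree FTRL with Taylor-remainder probes**
>
> **Input:** a tree, $s\in[1,\alpha]$ with $k_s\le k$, and learning rates $(\eta_l)$. Let $m=\lfloor k/k_s\rfloor$ and
> $$\psi(\mu)=\sum_{l=1}^L\frac1{\eta_l}\sum_{f\text{ of level }l}\mu[f]\ln\mu[f].$$
> **For** $t=1,\dots,T$:
>
> 1. Let $\mu_t$ minimize $\psi(\mu)+\big\langle\mu,\sum_{u<t}\sum_l\tilde g_{u,l}\big\rangle$, and observe $x_t$.
> 2. Draw $(l,j)$ uniformly from $\mathcal I$. Run $m$ independent probes of this type, obtaining $(y_i,Y_i)_{i\le m}$. Fill unused plays with the action $A$ of the first probe.
> 3. For each node $f$ of level $l$, with link $z$, set
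> $$\hat g_{t,l}(f)=\frac{|\mathcal I|}{m}\sum_{i=1}^m\Big[(\Lambda_j-\Lambda_{j-1})(z,y_i)\,Y_i+\sigma_{l,j}(\bar\Lambda_j+\bar\Lambda_{j-1})(z,y_i)\Big].$$
> At the other levels the estimate is zero.
> 4. At every level, set $\tilde g_{t,l}=\eta_l^{-1}\ln(1+\eta_l\hat g_{t,l})$.

The second term in step 3 makes the estimate nonnegative, and its mean is the same for all nodes. Step 4 protects against adaptive environments, in the spirit of Audibert and Bubeck (2010). A level with a single node affects all leaves equally and is omitted from step 1.

**Theorem 4.** *Define*
$$
w_l=\max_{0\le j\le j_l}4^{-l}\,4^{-j(s-1)}\Big(1+\frac{2^{jd}}k\Big),\qquad \eta_l=\sqrt{\frac{\ln N_l}{Tw_l\ln^4T}}.
$$
*Under Assumption 1, Algorithm 1 satisfies*
$$
\mathrm{Reg}_{T,k}\le C\ln^2T\sum_{l=1}^L\sqrt{Tw_l\ln N_l}+CL2^{-L}T .
$$

The proofs are in Appendix A. When $s\ge1+d/2$ we have $w_l\le2\cdot4^{-l}$, and the number of cubes drops out of the bound.

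## 3 Concrete Rates

We now build a tree for an arbitrary policy class and evaluate Theorem 4. Proofs are in Appendix B.

### 3.1 Sequential complexity

**Definition 5.** The sequential fat-shattering dimension of a set $V$ of policies at scale $\delta$ is defined recursively. It is $-1$ if $V$ is empty and at least $0$ otherwise. For $n\ge0$, $\mathrm{fat}_\delta(V)\ge n+1$ if, for some context $x$, coordinate $i$ and number $y$, both
$$
\{\pi\in V:\pi(x)_i\le y\}\quad\text{and}\quad\{\pi\in V:\pi(x)_i\ge y+\delta\}
$$
have dimension at least $n$. A class has *exponent* $p>0$ if $\mathrm{fat}_\delta(\Pi)\le c_0\delta^{-p}$ for all $\delta\in(0,1]$.

A class of dimension $n$ contains $2^n$ policies that are $\delta$-separated in the sup metric. Thus metric entropy $O(\delta^{-p})$ implies exponent $p$. The next lemma adapts arguments of Ben-David et al. (2009) and Rakhlin et al. (2015).

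**Lemma 6.**

1. *If $\mathrm{fat}_{\tau}(\Pi)<\infty$, there is a tree satisfying Assumption 1 with $\ln N_l\le C\,\mathrm{fat}_{2^{-l}}(\Pi)\ln^2T$.*
2. *For all $\delta>0$, $V_T^{\rm full}(\Pi)\ge\frac\delta4\sqrt{T\,(T\wedge\mathrm{fat}_\delta(\Pi))}$, even against oblivious environments.*

### 3.2 Regret for arbitrary policy classes

**Corollary 7.** *Let $s\in[1,\alpha]$, $k\ge k_s$ and $\epsilon\in[1/T,1]$. Every class satisfies*
$$
V_{T,k}(\Pi)\le C\ln^4T\,\Big(\epsilon T+\sqrt{T\,\Gamma(\epsilon)}\Big),
$$
*where*
$$
\Gamma(\epsilon)=\sup\Big\{\delta^2h^{2s-2}\Big(1+\frac{h^{-d}}k\Big)\mathrm{fat}_\delta(\Pi)\ :\ 0<\delta\le h\le1,\ \delta h^{\alpha-1}\ge\epsilon\Big\}.
$$

Taking $s=1+d/2$ gives our main result.

**Theorem 8.** *Let $\alpha\ge1+d/2$. Suppose that $k\ge2\lceil d/2\rceil+2$, or that $d=1$ and $k\ge3$. Then, for every policy class $\Pi$,*
$$
V_T^{\rm full}(\Pi)\le V_{T,k}(\Pi)\le C\ln^4T\,\big(V_T^{\rm full}(\Pi)+1\big).
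$$

For classes of exponent $p$, define for $0\le s\le\alpha$
$$
\rho_s(T,k)=\sqrt T+T^{1-1/p}+T\,(kT)^{-\frac{\alpha}{d+p+2(\alpha-s)}} .
$$

**Corollary 9.** *If $\Pi$ has exponent $p$, $s\in[1,\alpha]$ and $k\ge k_s$, then $V_{T,k}(\Pi)\le C\rho_s(T,k)\ln^4T$.*

**Linear policies.** Let $\pi(x)_i=(1+\langle\theta_i,x\rangle)/2$, with $\theta_i$ and $x$ in the unit ball of a Hilbert space. This class has exponent $2$ (Rakhlin et al., 2015). For scalar actions and $\alpha\ge3/2$, three plays give regret $O(\sqrt T\ln^4T)$, regardless of the dimension of the contexts.

**Hölder policies.** Policies of smoothness $\beta$ on $[0,1]^q$ have exponent $p=q/\beta$. Two plays already attain the full-information rate $T^{1-1/p}$ when $(\alpha-1)(p-2)\ge d$. Two-point feedback therefore suffices for sufficiently rich classes, as well as for the small ones with $d+p\le2$.

## 4 A Matching Lower Bound

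A single class is hard for all horizons and all numbers of plays. On $\mathcal X=\{-1,1\}^{\mathbb N}$, let $\Pi_p$ consist of the policies
$$
\pi_{a,r,j}(x)=a+r\,x_j\,e_1,\qquad a\in[\tfrac14,\tfrac34]^d,\quad 0<r\le\tfrac14,\quad 1\le j\le2^{r^{-p}},
$$
where $e_1$ is the first basis vector.

**Theorem 10.** *The class $\Pi_p$ has metric entropy at most $C\delta^{-p}$ in the sup metric. For all $T\ge T_0(d,p,\alpha)$ and all $k\ge1$, with $s=(k-1)\wedge\alpha$,*
$$
V_{T,k}(\Pi_p)\ge c\,\rho_s(T,k)/\sqrt{\ln T}.
$$
*This holds even if the environment is oblivious and the learner observes all $k$ loss values.*

The proof, in Appendix C, places about $r^{-d}$ bumps of height about $r^\alpha$ in the action space. Their signs are redrawn at every round, and one of them copies an unknown coordinate of the context. Recognizing that bump takes about $r^{-p}$ clean observations of its sign. If $k-1<\alpha$, a random polynomial also obscures each observation.

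**Corollary 11.** *Up to logarithmic factors, the largest minimax regret among classes of exponent $p$ (with $c_0$ large enough) is*

1. *$\rho_1(T,2)$ for $k=2$;*
2. *$\rho_\alpha(T,k)$ for every $k\ge k_0$, where $k$ may grow with $T$.*

*Moreover, if $k$ is fixed and $(k-1)\wedge\alpha<1+d/2$, then $V_{T,k}(\Pi_2)/V_T^{\rm full}(\Pi_2)$ grows polynomially in $T$.*

*Proof.* For the first item, take $s=1$ in Corollary 9 and Theorem 10.

For the second, the lower bound follows because $\rho_s\ge\rho_\alpha$. For the upper bound, take $s=\alpha\wedge(1+d/2)$, so that $k_s=k_0$. If $s=\alpha$ we are done. Otherwise the exponent in the third term of $\rho_s$ is $\alpha/(p+2\alpha-2)\ge1/(2\vee p)$, so the first two terms dominate.

Finally, letting $k\to\infty$ in Corollary 9 gives $V_T^{\rm full}(\Pi_2)\le C\sqrt T\ln^4T$. For $p=2$ and $s<1+d/2$, the third term of $\rho_s$ is a power of $T$ with exponent greater than $1/2$. ∎

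## 5 A Polynomial-Time Implementation for Lipschitz Policies

For $1$-Lipschitz policies on $[0,1]^q$, Eldowa and Gaillard (2026, Section 4) construct a tree whose nodes assign an action to each dyadic context cell. It has $\ln N_l=O(2^{lq})$, and it satisfies Assumption 1 once its actions are clipped to $\mathcal A$.

They also prove a factorization result. Suppose the cumulative estimate is a sum over cells, each term depending only on the actions at a cell and at its parent. Then the FTRL iterate is a product of parent-to-child transitions, computed by a backward recursion.

Our estimates depend on a node only through its link, so they have this form. A round changes only the $L$ cells containing $x_t$, and the laws $P_l$ and $Q_{l,b}$ come from a Markov chain along these cells. The kernels of Lemma 2 are found by linear programming. For fixed $d$, $q$ and $\alpha$, the rates of Corollary 9 with $p=q$ are therefore attained with a number of arithmetic operations polynomial in $T$ and $k$.

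## Appendix A: Analysis of Algorithm 1

### Proof of Lemma 2

We begin with a claim. Let $\nu$ be a distribution of full support on a finite set, and let $v$ map this set to $\mathbb R^J$. Then, with probability at least $1/2$ over $z\sim\nu$,
$$
v(z)=\mathbb E_{y\sim\nu}[\lambda_z(y)v(y)]\quad\text{for some function }\lambda_z\text{ with }|\lambda_z|\le2J.\tag{4}
$$

Work in the span of the vectors $v(y)$, of dimension $J'\le J$. The case $J'=0$ is trivial. Otherwise
$$
\mathcal K=\{\mathbb E_\nu[\lambda v]:|\lambda|\le1\}
$$
is a symmetric convex body. Choose $b_1,\dots,b_{J'}\in\mathcal K$ maximizing the absolute determinant, and let $\theta_1,\dots,\theta_{J'}$ be the dual basis. By Cramer's rule, $|\theta_i|\le1$ on $\mathcal K$. Taking $\lambda=\operatorname{sign}\theta_i(v)$ gives $\mathbb E_\nu|\theta_i(v)|\le1$. Now
$$
v(z)=\sum_i\theta_i(v(z))\,b_i\in\Big(\sum_i|\theta_i(v(z))|\Big)\mathcal K,
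$$
and Markov's inequality proves the claim.

Let $j<l$, and let $v(z)$ list the values of $z$ on the monomials of degree less than $\alpha$. Start with the set $R$ of links in a $j$-cube, and apply the claim to $\tilde P_l(\cdot\mid R)$. For each $z\in R$ satisfying (4), put
$$
R_j(z)=R,\qquad \Lambda_j(z,y)=\lambda_z(y)\,\mathbb 1\{y\in R\}/\tilde P_l(R).
$$
Remove these links from $R$ and repeat until none is left. Items 1 and 2 hold by construction.

Each stage removes at least half of the remaining mass, and every link has mass at least $1/(CT^{d+1})$. So there are at most $C\ln T$ stages per cube. Each contributes at most $1$ to the sum in item 3.

For $j=l$, take $R_l(z)=\{z\}$ and $\Lambda_l(z,y)=\mathbb 1\{y=z\}/\tilde P_l(z)$. The sum in item 3 is then the number of links. ∎

### Proof of Lemma 3

Put $n=\lceil s\rceil-1$ and $\zeta=\tau^{2/(s-n)}/(n+1)$. For $u\in[0,1]$, define
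$$
\phi(u)=\ell\big(o+u(a-o)\big)-\ell\big(o+u(a'-o)\big).
$$
With $2n+2$ plays we observe $\phi(1),\phi(\zeta),\dots,\phi(n\zeta)$. Two of the plays are $a$ and $a'$, and the others are within $\tau$ of $o$. We also know that $\phi(0)=0$. Let $\tilde\phi$ be the polynomial of degree at most $n$ interpolating $\phi$ at $0,\zeta,\dots,n\zeta$, and set
$$
Y=\phi(1)-\tilde\phi(1).
$$

Let $\phi_0$ be defined like $\phi$, with $\ell^{o,s}$ in place of $\ell$. It has degree at most $n$, and (1) gives $|\phi-\phi_0|\le C\zeta^s$ at the interpolation nodes. The Lagrange weights at $1$ are at most $C\zeta^{-n}$ in absolute value, so
$$
|\tilde\phi(1)-\phi_0(1)|\le C\zeta^{s-n}\le C\tau^2 .
$$
Thus $Y$ is within $C\tau^2$ of $(\ell-\ell^{o,s})(a)-(\ell-\ell^{o,s})(a')$. By (1), this difference is at most $C\|a-a'\|h^{s-1}$ in absolute value.

Now let $d=1$ and $1<s\le2$. Choose $o^+\in\{o\pm\zeta\}\cap[0,1]$. Let $S$ be the slope of $\ell$ between $o$ and $o^+$. Let $S'$ be its slope between $o$ and $a$, with $S'=S$ if $a=o$. Toss a fair coin.

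- On heads, play $(a,a',o)$, replacing the first play by $o^+$ if $a=o$. Set $Y=2\big(\ell(a)-\ell(a')-(a-a')S'\big)$.
- On tails, play $(a,o,o^+)$. Set $Y=2(a-a')(S'-S)$.

Then $\mathbb EY=\ell(a)-\ell(a')-(a-a')S$, and $|S-\ell'(o)|\le C\tau^2$. By the mean value theorem, all slopes involved are within $C(h^{s-1}+\tau^2)$ of $\ell'(o)$. This gives the bound on $|Y|$. ∎

### Proof of Theorem 4

Let $\mathbb E_t$ condition on the past and on $(x_t,\ell_t)$, and write $\bar g_{t,l}=\mathbb E_t\hat g_{t,l}$. The entropy term at the leaves ensures that $\mu_t$ has full support.

*Step 1: the loss of the plays.* Both links drawn by a probe have marginal law $\tilde P_l$. Hence the laws of $A$, $A'$ and $O$ are each within total variation $1/T\le\tau$ of $Q$. By the last assertion of Lemma 3,
$$
\mathbb E_t\frac1k\sum_i\ell_t(A_{t,i})\le Q\ell_t+C\tau.\tag{5}
$$

*Step 2: the bias.* Fix a link $z$ of level $l$ and a type $(l,j)$ with $j\ge1$. The kernel $(\Lambda_j-\Lambda_{j-1})(z,y)$ vanishes unless $y$ lies in the $(j-1)$-cube of $z$. The conditional law of $O$ is the same for all such $y$. Let $W$ be the mean of $\ell_t^{O,s}$ under that law, a polynomial of degree less than $\alpha$. Since $O$ is independent of $(A,A')$ given $y$, Lemma 3 yields
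$$
\mathbb E_t[Y\mid y]=y(\ell_t-W)+O(\tau^2).
$$
By items 1 and 2 of Lemma 2,
$$
\mathbb E_t\big[(\Lambda_j-\Lambda_{j-1})(z,y)\,Y\big]=(I_jz-I_{j-1}z)(\ell_t)+O(\tau^2).
$$
For $j=0$ the corresponding mean is $I_0z(\ell_t)$. Also, $\bar\Lambda_j(z,y)$ has mean $2J$ for all $z$ and $j\ge0$. Summing over $j$, a node with link $z$ has
$$
\bar g_{t,l}=I_{j_l}z(\ell_t)+c_l+O(L\tau^2),
$$
where $c_l$ does not depend on the node.

If $j_l=l$, then $I_{j_l}z=z$. Otherwise, subtract from $\ell_t$ the polynomial $\ell_t^{o,\alpha}$, with $o$ in the $j_l$-cube of $z$. By (1) and Lemma 2,
$$
|(z-I_{j_l}z)(\ell_t)|\le C2^{-l}2^{-j_l(\alpha-1)}\le C\tau .
$$
Together with (2), this shows that every leaf $f$ satisfies
$$
Q\ell_t-\ell_t(f_t)\le\sum_l\big(\langle\mu_t,\bar g_{t,l}\rangle-\bar g_{t,l}(f)\big)+CL\tau.\tag{6}
$$
Levels with one node contribute zero here, and we omit them from now on.

*Step 3: the second moment.* For a type $(l,j)$, let $X(z)$ be one bracket in step 3 of the algorithm. Then
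$$
0\le X(z)\le2\sigma_{l,j}(\bar\Lambda_j+\bar\Lambda_{j-1})(z,y).
$$
Thus $\mathbb E_tX(z)\le8J\sigma_{l,j}$. Since $P_l\le2\tilde P_l$, item 3 of Lemma 2 gives
$$
\sum_zP_l(z)\,\mathbb E_tX(z)^2\le C\sigma_{l,j}^22^{jd}\ln T .
$$
The average of $m$ independent copies has second moment at most $(\mathbb E_tX)^2+\mathbb E_tX^2/m$. Using $m\ge k/(2k_s)$ and $|\mathcal I|\le CL^2$, we obtain
$$
\mathbb E_t\langle\mu_t,\hat g_{t,l}^2\rangle\le C|\mathcal I|\sum_{j\le j_l}\sigma_{l,j}^2\Big(1+\frac{2^{jd}\ln T}m\Big)\le Cw_l\ln^4T.\tag{7}
$$

*Step 4: the regret.* Let $f^*$ be the leaf with the least cumulative loss in hindsight, and put $\tilde g_t=\sum_l\tilde g_{t,l}$. The standard FTRL inequality (Lattimore and Szepesvári, 2020, Chapter 28) states that
$$
\sum_t\big(\langle\mu_t,\tilde g_t\rangle-\tilde g_t(f^*)\big)\le\max\psi-\min\psi+\sum_t\big(\langle\mu_t-\mu_{t+1},\tilde g_t\rangle-D_\psi(\mu_{t+1},\mu_t)\big).
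$$
The Bregman divergence $D_\psi$ is the sum over levels of $\eta_l^{-1}$ times the relative entropy of the level-$l$ marginals. For $g\ge0$,
$$
\langle\nu-\nu',g\rangle-\eta^{-1}\mathrm{KL}(\nu'\|\nu)\le\tfrac\eta2\langle\nu,g^2\rangle .
$$
As $0\le\tilde g_{t,l}\le\hat g_{t,l}$, the FTRL regret is at most
$$
\sum_l\Big(\frac{\ln N_l}{\eta_l}+\frac{\eta_l}2\sum_t\langle\mu_t,\hat g_{t,l}^2\rangle\Big).
$$

It remains to replace $\tilde g$ by $\bar g$. On the learner's side, $\hat g_{t,l}-\tilde g_{t,l}\le\eta_l\hat g_{t,l}^2/2$. On the comparator's side, each node $f$ satisfies
$$
\mathbb E_te^{\eta_l\tilde g_{t,l}(f)}=1+\eta_l\bar g_{t,l}(f)\le e^{\eta_l\bar g_{t,l}(f)}.
$$
Summing the resulting supermartingales over level $l$ and applying Jensen's inequality gives
$$
\mathbb E\max_f\sum_t(\tilde g_{t,l}-\bar g_{t,l})(f)\le\frac{\ln N_l}{\eta_l}.
$$
Finally, by Assumption 1, the cumulative loss of $f^*$ exceeds the infimum over $\Pi$ by at most $C\tau T$. Combining these facts with (5)–(7),
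$$
\mathrm{Reg}_{T,k}\le\sum_l\Big(\frac{2\ln N_l}{\eta_l}+C\eta_lTw_l\ln^4T\Big)+CL\tau T .
$$
Substituting the learning rates completes the proof. ∎

## Appendix B: Proofs of Section 3

### Proof of Lemma 6

*Item 1.* Fix $\delta=2^{-l}$ and process the $dT$ coordinates of the actions in chronological order. A predictor keeps a set $V$, initially $\Pi$. At each step, let $V_i$ contain the policies in $V$ whose current coordinate lies in $[i\delta,(i+1)\delta]$, for $0\le i<1/\delta$. By default the predictor outputs $i^*\delta$, where $i^*$ maximizes $\mathrm{fat}_\delta(V_i)$, and leaves $V$ unchanged.

A predictor is specified by at most $\mathrm{fat}_\delta(\Pi)$ corrections. A correction names a step and an index $i$. At that step the predictor outputs $i\delta$ and replaces $V$ by $V_i$. There are at most $(1+dT/\delta)^{\mathrm{fat}_\delta(\Pi)}$ predictors.

Given $\pi$ and the contexts, make a correction whenever the default output is more than $2\delta$ from the coordinate of $\pi$, using an index $i$ with $\pi\in V_i$. Then $|i-i^*|\ge2$, so $V_i$ and $V_{i^*}$ are separated by $\delta$. Definition 5 gives $\mathrm{fat}_\delta(V_i)<\mathrm{fat}_\delta(V)$. The allowed number of corrections therefore suffices to track $\pi$ within $2\delta$.

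A node of level $l$ is a tuple of predictors at scales $2^{-1},\dots,2^{-l}$, and its parent drops the last one. The root proposes $0$. Any other node proposes the output of its last predictor if that output is within $6\cdot2^{-l}$ of the parent's action, and copies the parent otherwise. A tuple of predictors that all track $\pi$ always passes this test. So Assumption 1 holds, and
$$
\ln N_l\le\sum_{i\le l}\mathrm{fat}_{2^{-i}}(\Pi)\ln(1+dT2^i)\le C\,\mathrm{fat}_{2^{-l}}(\Pi)\ln^2T .
$$

*Item 2.* Assume $n=T\wedge\mathrm{fat}_\delta(\Pi)\ge1$. Use $n$ blocks of $b=\lfloor T/n\rfloor$ rounds, followed by zero losses. Start with $V=\Pi$. In each block, take $(x,i,y)$ witnessing that the dimension of $V$ is at least the number of remaining blocks. Present $x$ and the losses $\ell_t(a)=-\xi_ta_i$, with independent uniform signs $\xi_t$.

Let $S$ be the sum of the signs in the block. Restrict $V$ to $\{\pi(x)_i\ge y+\delta\}$ if $S\ge0$, and to $\{\pi(x)_i\le y\}$ otherwise. A policy surviving all blocks loses at most $-S(y+\delta/2)-|S|\delta/2$ in this block. Every learner has expected loss zero. Since $\mathbb E|S|\ge\sqrt{b/2}$ by Khintchine's inequality and $b\ge T/(2n)$, the regret is at least $\delta\sqrt{nT}/4$. ∎

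### Proof of Corollary 7

We may assume $\Gamma(\epsilon)<\infty$. Let $L$ be the largest integer with $2^{-L}\ge2^{\alpha-1}\epsilon$. If $L<1$, the trivial bound $2T$ suffices. Otherwise $2^L\le T$ and $\tau\le2^\alpha\epsilon$.

By (3), every type $(l,j)$ gives a pair $(\delta,h)=(2^{-l},2^{-j})$ allowed in $\Gamma(\epsilon)$. The tree of Lemma 6 thus has $w_l\ln N_l\le C\Gamma(\epsilon)\ln^2T$, and Theorem 4 gives the result. ∎

### Proof of Theorem 8

Write $R=V_T^{\rm full}(\Pi)$, and take $s=1+d/2$ and $\epsilon=(4R+1)/T$. If $\epsilon>1$, the bound $2T$ suffices. Otherwise, for $\delta\ge\epsilon$ we have $\delta T/4>R$. Lemma 6 then forces $\mathrm{fat}_\delta(\Pi)<T$, and hence $\delta^2\mathrm{fat}_\delta(\Pi)\le16R^2/T$.

Since $h^{2s-2}(1+h^{-d}/k)\le2$, it follows that $\Gamma(\epsilon)\le32R^2/T$. Apply Corollary 7. ∎

### Proof of Corollary 9

In logarithmic coordinates, the pairs $(\delta,h)$ allowed in $\Gamma(\epsilon)$ form a triangle. Its vertices are $(1,1)$, $(\epsilon,1)$ and $(\epsilon^{1/\alpha},\epsilon^{1/\alpha})$. The monomial $\delta^{2-p}h^{2s-2-d}$ is maximized at a vertex, while $\delta^{2-p}h^{2s-2}\le1+\epsilon^{2-p}$. Therefore
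$$
\Gamma(\epsilon)\le C\Big(1+\epsilon^{2-p}+k^{-1}\epsilon^{(2s-p-d)/\alpha}\Big).
$$
For $\epsilon=\max\{T^{-1/2},\,T^{-1/p},\,(kT)^{-\alpha/(d+p+2\alpha-2s)}\}$, this is at most $C\epsilon^2T$. Apply Corollary 7. ∎

## Appendix C: Proof of Theorem 10

*Entropy.* Policies with $r\le\delta/2$ are within $\delta/2$ of a constant. All others have $j\le2^{(2/\delta)^p}$. Placing $(a,r)$ on a grid gives a $\delta$-cover whose log-cardinality is at most $C\delta^{-p}$.

*The first two terms.* A context can split any set of indices $j$ as we wish, so $\mathrm{fat}_{2r}(\Pi_p)\ge\lfloor r^{-p}\rfloor$ for $r\le1/4$. Lemma 6 with $r=1/4$ and with $r=T^{-1/p}$ gives
$$
V_T^{\rm full}(\Pi_p)\ge c\big(\sqrt T+T^{1-1/p}\big).\tag{8}
$$

*Reduction for the third term.* Put $\kappa=d+p+2(\alpha-s)$ and $r=(C_2kT\ln T)^{-1/\kappa}$, for a large constant $C_2$. It suffices to prove a lower bound of $cTr^\alpha$. Indeed, if $\alpha/\kappa\le1/2$, the logarithm costs at most $\sqrt{\ln T}$. Otherwise the third term of $\rho_s$ is at most $\sqrt T$.

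Choose $K\ge(8r)^{-d}$ points $a_1,\dots,a_K\in[1/4,3/4]^d$ at mutual distances at least $4r$. We may assume that $K\ge64k$:

- If $s<\alpha$, then $k<\alpha+1$, and this holds for large $T$.
- If $s=\alpha$ and $r^{-p}\le T$, then $r^{-d}\ge C_2k$.
- If $s=\alpha$ and $r^{-p}>T$, then $Tr^\alpha\le T^{1-1/p}$, and (8) already gives the required bound.

*Step 1: the environments.* Fix a $C^\infty$ function $\varphi$ supported in $(-2,2)^d$, with $|\varphi|\le1$ and $\varphi(\pm e_1)=\pm1$. Let $\varphi_i(a)=\varphi((a-a_i)/r)$; these bumps have disjoint supports. Define
$$
\ell_t=W_t-\varepsilon\sum_{i=1}^K\xi_{t,i}\varphi_i,\qquad\varepsilon=c_1r^\alpha,\quad\xi_{t,i}\in\{-1,1\}.
$$
For small $c_1$, the second term lies in $\frac12\mathcal L_\alpha$ for all signs.

If $s=\alpha$, take $W_t=0$. Otherwise let $W_t$ be a polynomial of degree at most $k-1$ with independent $\mathcal N(0,v^2)$ coefficients, where $v=c_2/\sqrt{\ln T}$. For small $c_2$, all the $W_t$ lie in $\frac12\mathcal L_\alpha$ with probability at least $1-1/T$. We truncate them in Step 4.

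Let $M=\lfloor2^{r^{-p}}\rfloor$. The first $M$ coordinates of $x_t$ are independent uniform signs, and the others equal $1$. Under the null law $\mathbb P_0$, the $\xi_{t,i}$ are also uniform, and all these variables are independent.

A round *visits* bump $i$ if some play lies in its support. A round visits at most $k$ bumps, so we can fix $i$ whose number of visits $U$ satisfies $\mathbb E_0U\le kT/K$. With $n=\lceil8kT/K\rceil\le T/4$, we have $\mathbb P_0(U\ge n)\le1/8$.

For $1\le j\le M$, obtain $\mathbb P_j$ from $\mathbb P_0$ by setting $\xi_{t,i}=x_{t,j}$ at every round. Let $\bar{\mathbb P}$ be the average of these $M$ laws.

*Step 2: the information in one visit.* Let $H_t$ contain the learner's random seed and, up to round $t$, the contexts, the observed values and the signs of all other bumps. Put $\theta_t=\mathbb E_0[\xi_{t,i}\mid H_t]$. This is zero unless round $t$ visits bump $i$. We claim that
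$$
\mathbb E_0[\theta_t\mid H_{t-1},x_t]=0,\qquad\mathbb E_0[\theta_t^2\mid H_{t-1},x_t]\le\beta:=Cr^{2(\alpha-s)}\ln T.\tag{9}
$$
The equality follows from the tower property. The inequality is trivial if $s=\alpha$, so let $s=k-1<\alpha$.

We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). For a $C^\infty$ function $g$ and any points $b_0,\dots,b_{k-1}\in\mathbb R^d$, the polynomial
$$
P(a)=\sum_{q=0}^{k-1}\int_{\Sigma_q}D^qg(u_0b_0+\dots+u_qb_q)[a-b_0,\dots,a-b_{q-1}]\,du
$$
agrees with $g$ at these points. Here $\Sigma_q$ is the $q$-dimensional probability simplex, with total mass $1/q!$.

Apply this to $g=\varepsilon\varphi_i$ and the $k$ plays. The coefficient vector of $P$ has Euclidean norm $|P|\le C\varepsilon r^{-(k-1)}\le Cr^{\alpha-s}$. Given the other signs, the observations are a function of the coefficients of $W_t-\xi_{t,i}P$.

Given those coefficients, the conditional mean of $\xi_{t,i}$ is $\tanh(\gamma G)$, where $\gamma=|P|/v$ and $G$ is distributed as $\gamma\xi_{t,i}+\mathcal N(0,1)$. By Jensen's inequality, the second moment in (9) is at most
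$$
\mathbb E\tanh^2(\gamma G)\le\min\{1,\gamma^2(1+\gamma^2)\}\le2\gamma^2 .
$$
This proves (9).

*Step 3: the bump is rarely found.* By Bayes' rule, conditioning on $\xi_{t,i}=\pm1$ multiplies the density of the round's observations by $1\pm\theta_t$. Let $\chi_t$ indicate that round $t$ is one of the first $n$ visits to bump $i$. It is determined by $(H_{t-1},x_t)$. Define
$$
Z_{t,j}=\prod_{u\le t}(1+\chi_u\theta_ux_{u,j}),\qquad Z_t=\frac1M\sum_{j=1}^MZ_{t,j}.
$$
Up to the $n$-th visit, $Z_{t,j}$ is the likelihood ratio of $H_t$ under $\mathbb P_j$ and $\mathbb P_0$. It is constant afterwards. Hence
$$
\bar{\mathbb P}(U\ge n)=\mathbb E_0[\mathbb 1\{U\ge n\}Z_T].
$$

By (9), $Z_{t,j}^2\exp(-\beta\sum_{u\le t}\chi_u)$ is a $\mathbb P_0$-supermartingale, so $\mathbb E_0Z_{t,j}^2\le e^{\beta n}$. Also $Z_t$ is a martingale. Since $|\chi_t\theta_t|\le1$, and the first $M$ coordinates of $x_t$ are independent uniform signs given $H_{t-1}$,
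$$
\mathbb E_0(Z_t-Z_{t-1})^2\le\mathbb E_0\Big(\frac1M\sum_jx_{t,j}Z_{t-1,j}\Big)^2\le\frac{e^{\beta n}}M .
$$
Orthogonality of martingale increments and Cauchy–Schwarz now give
$$
\bar{\mathbb P}(U\ge n)\le\frac18+\sqrt{Te^{\beta n}/M}.
$$
By the choice of $r$,
$$
\beta n\le\beta+\frac{8\beta kT}K\le C\ln T+\frac C{C_2}r^{-p}.
$$
On the other hand $\ln M\ge(r^{-p}-1)\ln2$, and $r^{-p}$ is at least a fixed positive power of $T$, uniformly in $k$. For large $C_2$ and $T\ge T_0$, we conclude that $\bar{\mathbb P}(U\ge n)\le1/4$. Thus $\bar{\mathbb E}U\le n+T/4\le T/2$.

*Step 4: the regret.* Replace $W_t$ by zero whenever it lies outside $\frac12\mathcal L_\alpha$. The losses now belong to $\mathcal L_\alpha$, the noise remains symmetric, and $\bar{\mathbb E}U$ changes by at most $1$.

Under $\mathbb P_j$, the policy $\pi_{a_i,r,j}$ has expected loss $-\varepsilon$ per round. The noise and the signs of the other bumps are centered and independent of the round's plays. So the learner's expected total loss is at least $-\varepsilon\,\mathbb E_jU$. Averaging over $j$, the regret is at least
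$$
\varepsilon(T/2-1)\ge c\,Tr^\alpha .
$$
All these environments are oblivious, which completes the proof. ∎
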